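\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\floatname{algorithm}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Intersections of Halfspaces Are Hard for Statistical Queries,\\ Even with Gaussian Data and Perfect Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A loan is approved, or a part passes inspection, when several linear tests are all met.
Such a rule is an intersection of halfspaces.
For Gaussian data in $\R^d$, an intersection of $k$ halfspaces can be learned to constant accuracy in time $\mathrm{poly}(d)\,k^{O(\log k)}$, and it has been open whether polynomial time is possible.
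Known superpolynomial lower bounds need noisy labels or a non-Gaussian input distribution.
We show that every statistical query algorithm has complexity $k^{\Omega(\log k/(\log\log k)^3)}$, even for standard Gaussian inputs, noiseless labels, and target error $0.49$.
So the known exponent is optimal in this model, up to a power of $\log\log k$.
The same bound holds for learning a Gaussian truncated to an unknown polyhedron.
\end{abstract}

\section{Introduction}

Many decisions are conjunctions of linear tests.
Examples include eligibility rules, manufacturing tolerances, and the selection effects that truncate a dataset.
A single test is a halfspace, which can be learned by linear programming.
Several tests give a convex polyhedron, and now a negative label does not say which test has failed.
Polynomially many examples still determine the polyhedron up to small error, so the difficulty is computational.
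In this paper, we study this difficulty in a very favorable setting: the inputs are standard Gaussian vectors in $\R^d$, and every label is correct.

Early algorithms for such distributions handle a constant number $k$ of halfspaces~\cite{BK97,Vem10a}.
Klivans, O'Donnell and Servedio~\cite{KOS08} used Nazarov's bound on Gaussian surface area to learn with error $\epsilon$ in time $d^{O(\log k/\epsilon^2)}$.
Vempala~\cite{Vem10b} showed that principal component analysis (PCA) finds the relevant subspace, which gives time $\mathrm{poly}(d)\,k^{O(\log k)}$ for constant $\epsilon$.
These results leave open whether time polynomial in both $d$ and $k$ is possible (see the discussion in~\cite{AGR13}).
There is recent cause for optimism.
Positive combinations of homogeneous ReLUs, another convex model, have been shown to be learnable in fully polynomial time under the Gaussian~\cite{DDWZ26,Zhe26}.

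Existing lower bounds change the problem in one of two ways.
The first is to let the adversary design the input distribution.
Then the problem is hard under cryptographic assumptions~\cite{KS09,DV21,Tie24}, and also unconditionally~\cite{KS07,Tie24} in the statistical query (SQ) model of Kearns~\cite{Kea98}.
A quasi-polynomial bound is also known for a variant with positive examples, in which the Gaussian serves only as a reference distribution~\cite{DIKM26}.
The second way is to keep Gaussian inputs and let the adversary corrupt the labels.
For this agnostic problem, Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis~\cite{HSSV22} proved an SQ bound of $d^{\tilde\Omega(\log k)}$, improving on~\cite{DKPZ21}.
To our knowledge, no superpolynomial SQ bound was known with Gaussian inputs and correct labels.

We prove such a bound, with a nearly optimal exponent.
An SQ algorithm must either ask for an expectation to accuracy $k^{-\Omega(\log k/(\log\log k)^3)}$, or make more than quasi-polynomially many queries (Theorem~\ref{thm:pac}).
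The SQ model includes the usual implementations of PCA, moment methods, low-degree regression and noisy gradient descent.

It helps to see why the natural constructions do not work.
The standard recipe~\cite{DKS17} builds a low-dimensional example whose first few moments are Gaussian, and hides it in a random subspace.
But cutting a Gaussian by a convex set reduces its variance, so PCA finds the subspace.
We could instead fill the whole space with many such subspaces, which we call \emph{blocks}, so that the variance drops equally in all directions.
Then each block may remove very little mass, and so its facets must be far from the origin.
The low-degree Hermite coefficients of a distant halfspace are all positive.
If the removed halfspaces are nearly disjoint, their contributions of even degree add up, and higher moments expose the blocks.

Our construction has two ingredients.
First, we remove halfspaces in \emph{bundles} that overlap heavily.
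Overlaps produce terms of both signs.
We find a positive mixture of bundles in which these terms cancel every moment from degree five up to a nearly logarithmic degree.
Second, we make no attempt to cancel the moments of degree at most four.
We place the blocks along a spherical design, so that the total contribution of these moments does not change when the design is rotated.
The rotation is then hidden from statistical queries.

We first solve an ideal version of the problem, in which bundles may be used with fractional weights.
A fixed point argument turns this solution into an actual polyhedron.
We end with lower bounds for classification and for truncated Gaussians.

\section{Proposed work}

{\bf Notation:}
We write $\gamma$ for the standard Gaussian measure in any dimension, and $\|f\|_p$ for the norm of $L^p(\gamma)$.
All functions are measurable.
The symbol $O(\cdot)$ hides absolute constants.
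Throughout, $n$ is a sufficiently large power of $4$, $\ell=\ln n$, and
\begin{equation}\label{eq:param}
J=\lceil \ell^2\rceil,\quad r=\lceil \ell^6\rceil,\quad D=\Big\lfloor \frac{c_0\ell}{\ln \ell}\Big\rfloor,\quad
\theta=\frac{1}{1000\ln J},\quad a=\sqrt{80\ell},\quad b=\frac{a}{\sqrt\theta}.
\end{equation}
Here $c_0>0$ is a small constant, fixed in Appendix~\ref{app:exact}.
Each block has dimension $r$, and we will match $D$ moments.
For $y\in\R^r$, define
\[
v=v(y)=\frac{a^2}{2}\Big(\frac{\|y\|^2}{r}-1\Big),\qquad
\Omega=\{y:|v(y)|\le \theta/2\},\qquad P(v)=2+3v+3v^2 .
\]
The shell $\Omega$ is the set where $|\|y\|^2/r-1|\le b^{-2}$.
By the chi-square tail bound,
\begin{equation}\label{eq:shell}
\gamma(\Omega^c)\le 2e^{-r/(8b^4)}\le e^{-\ell^3}.
\end{equation}

We use the following classical fact~\cite{CS73,CCKS97}.
When $n$ is a power of $4$, there are $n/2+1$ orthonormal bases of $\R^n$ such that vectors from different bases have inner product $\pm n^{-1/2}$.
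Let $u_1,\dots,u_B$ be all these vectors, so that $B=n(n+2)/2$.
Define $\alpha$ by $\alpha B\,\E_\gamma P(v)=\ln 2$.
Since $\E_\gamma P(v)=2+3a^4/(2r)$, we have $\alpha=\Theta(n^{-2})$ and $\alpha B\le 1/2$.

We view an input as a matrix $X\in\R^{n\times r}$ with independent standard Gaussian entries.
For an orthogonal $n\times n$ matrix $U$, the $i$-th block is $X^TUu_i\in\R^r$.
Given a polyhedron $Q\subseteq\R^r$, define
\begin{equation}\label{eq:KF}
K_U=\{X: X^TUu_i\in Q\text{ for all }i\},\qquad
F(X)=\exp\Big(-\alpha\sum_{i=1}^B P\big(v(X^TUu_i)\big)\Big).
\end{equation}
The set $K_U$ is a polyhedron.
We want its labels to look like coin flips with success probability $F(X)$.
Such coin flips would be useless to a learner.

\begin{lem}[The coin flips carry no information]\label{lem:design}
The function $F$ does not depend on $U$. Also, $0<F\le 1$ and $\E|F-1/2|=O(\ell/\sqrt{nr})$.
\end{lem}

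So we need $\one_Q$ to imitate $e^{-\alpha P(v)}$.
A \emph{bundle} $C$ is a finite list of open halfspaces in $\R^r$.
We identify it with their union, and write $|C|$ for the length of the list.
For a measure $\Pi$ on bundles, its \emph{coverage} at $y$ is $\Pi\{C:y\in C\}$.
We call $\Pi$ \emph{admissible} if
\[
\int |C|\,d\Pi=O(e^{3b^2})\qquad\text{and}\qquad \int\gamma(C\cap\Omega)^2\,d\Pi=O(n^{-10}).
\]
The first condition limits the number of facets. The second says that individual bundles remove very little mass.

\begin{problem}[Ideal block problem]
Find an admissible measure whose coverage on $\Omega$ is $P(v)+O(n^{-10})$.
\end{problem}

\begin{problem}[Exact block problem]\label{prob:exact}
Find an intersection $Q$ of at most $e^{3b^2}$ halfspaces in $\R^r$ such that
\[
h=\one_\Omega\cdot\big(\one_Q\,e^{\alpha P(v)}-1\big)
\]
is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $D$.
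\end{problem}

We solve these in turn, and then show that an exact block hides $U$.
All proofs are in the Appendix.

\subsection{The Ideal Block Problem}

Let $g\sim N(0,I_r/r)$, and give the threshold $t$ the weight $e^{-a^2/2}ae^{at}dt$.
The halfspace $\{g\cdot y>t\}$ then has coverage $e^{-a^2/2}\,\E e^{ag\cdot y}=e^{v}$.
Other rates give other exponentials $e^{\beta v}$ with $\beta>0$.
All their derivatives are positive, so mixing them produces no cancellation.

We therefore attach many slightly tilted copies to each halfspace.
For $\lambda\in[0,J]$, define a measure $\Pi_\lambda$ as follows.
Let $\{(g_j,t_j)\}_{j\ge1}$ be a Poisson process with intensity $N(0,I_r/r)\otimes\lambda e^{-b^2/2}be^{bt}dt$ on $\R^r\times(-\infty,3b]$.
Independently, let $g_0\sim N(0,I_r/r)$, and give $t_0\in(-\infty,3a]$ the weight $e^{-a^2/2}ae^{at_0}dt_0$.
Put
\begin{equation}\label{eq:bundle}
M(y)=\max\big\{0,\ \max_{j\ge1}(g_j\cdot y-t_j)\big\},\qquad
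C=\{y: g_0\cdot y+\sqrt\theta\,M(y)>t_0\}.
\end{equation}
This is the union of $\{g_0\cdot y>t_0\}$ and the halfspaces $\{(g_0+\sqrt\theta g_j)\cdot y>t_0+\sqrt\theta t_j\}$.
Random polyhedra in Gaussian space go back at least to Nazarov~\cite{Naz03}.
Exponential intensities are familiar from max-stable processes~\cite{BR77} and Ruelle's cascades~\cite{Rue87}, and they make the coverage explicit.
Let $\xi$ be a standard exponential variable, and define
\[
G(p)=\E\max\{1,p/\xi\}^{\theta}\qquad(p\ge0).
\]

\begin{lem}[Coverage of a bundle]\label{lem:bundle}
Uniformly in $\lambda\in[0,J]$, the measure $\Pi_\lambda$ is admissible, and its coverage on $\Omega$ is $e^vG(\lambda e^{v/\theta})+O(n^{-10})$.
\end{lem}

This function grows like $e^v$ for small $v$, and like $e^{2v}$ for large $v$.
The parameter $\lambda$ moves the bend between the two regimes.
The next lemma is the heart of the construction: the bends can be arranged to give a quadratic.

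\begin{lem}[A positive mixture is quadratic]\label{lem:mix}
There are a nonnegative measure $w$ on $[0,J]$ of mass at most $1.1$, and a number $c_*\in[1/2,2]$, such that for $|v|\le\theta/2$,
\[
\int e^vG(\lambda e^{v/\theta})\,w(d\lambda)+c_*e^{2v}=P(v)+O(e^{-J/2}).
\]
\end{lem}

Write $\Pi_w=\int\Pi_\lambda\,w(d\lambda)$.
The remaining term $c_*e^{2v}$ comes from single halfspaces with rate $\sqrt2a$, as in Lemma~\ref{lem:tune} below.
This solves the ideal problem.

\subsection{The Exact Block Problem}

Sampling bundles from the ideal solution leaves inverse polynomial errors in the moments, and a learner could detect these.
To remove them, we split the single halfspaces into groups whose sizes can be adjusted.
Let $\varphi=(\varphi_1,\dots,\varphi_N)$ be the orthonormal Hermite polynomials on $\R^r$ of degree at most $D$.
Note that $N\le(r+1)^D$.

\begin{lem}[Single halfspaces can steer each moment]\label{lem:tune}
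There is a number $\eta\ge r^{-O(D)}$ with the following property.
For each $m\in[N]$ and each sign, there is an admissible measure $\Pi_{m,\pm}$ on single halfspaces whose coverage on $\Omega$ is $O(1)$ and equals $e^{2v}(1\pm\eta\varphi_m)+O(n^{-10})$.
\end{lem}

Enlarging the group $(m,+)$ at the expense of the group $(m,-)$ changes the coverage by a multiple of $e^{2v}\varphi_m$.
The range of these changes exceeds the sampling error.
Brouwer's theorem then gives an exact solution.
Topological arguments of this kind are also used to construct spherical designs~\cite{BRV13}.

\begin{thm}\label{thm:exact}
Problem~\ref{prob:exact} has a solution $Q$. It satisfies $-1\le h\le3\alpha$ and $\|h\|_1\le6\alpha$.
\end{thm}

From now on, $K_U$ is built from this $Q$.
It is an intersection of at most $Be^{3b^2}\le e^{4b^2}=n^{O(\log\log n)}$ halfspaces.
The blocks are not independent, since $B>n$.
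However, any few of them are weakly correlated, and this is enough.

\begin{thm}[No query sees the rotation]\label{thm:hide}
Let $U$ be a uniformly random orthogonal matrix, and let $\tau_0=3n^{-D/12}$.
For every $\psi:\R^{n\times r}\to[-1,1]$,
\[
\Pr_U\Big(\big|\E_X[\psi\cdot(\one_{K_U}-F)]\big|>\tau_0\Big)\le e^{-\sqrt n/5}.
\]
\end{thm}

Construction~\ref{con} collects the steps.

\begin{algorithm}[H]
\caption{A hard polyhedron}\label{con}
\begin{algorithmic}[1]
\REQUIRE A large power $n$ of $4$
\ENSURE An intersection of $n^{O(\log\log n)}$ halfspaces in dimension $nr$
\STATE Sample bundles from $\alpha\Pi_w$, and a supply of single halfspaces from each $\Pi_{m,\pm}$
\STATE Adjust the groups of single halfspaces until the first $D$ moments of $h$ vanish
\STATE Let $Q$ be the complement of the union of all the chosen sets
\STATE Draw a uniformly random orthogonal matrix $U$, and return $K_U$
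\end{algorithmic}
\end{algorithm}

\section{Applications}

An SQ algorithm does not see individual samples.
It adaptively submits functions of a sample with values in $[-1,1]$.
For each one, an oracle returns the expectation up to an adversarial error of at most $\tau$, which is called the \emph{tolerance}.
Answering such a query from data takes about $\tau^{-2}$ samples.
The algorithm may be randomized, and its other computations are unrestricted.

\subsection{Learning from labeled examples}

Here a sample is $(x,\one_K(x))$, where $x\sim N(0,I_d)$.
The learner may output any classifier $f:\R^d\to\{0,1\}$, and its error is $\Pr(f(x)\ne\one_K(x))$.

\begin{thm}[Hardness with Gaussian inputs and no noise]\label{thm:pac}
There is a constant $c>0$ such that the following holds for all large $k$ and all $d\ge k^{1/\ln\ln k}$.
Consider an SQ algorithm that makes at most $\exp(k^{c/\ln\ln k})$ queries, each with tolerance at least
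\[
k^{-c\ln k/(\ln\ln k)^3}.
\]
Then there are an intersection $K$ of at most $k$ halfspaces in $\R^d$ and a valid oracle for which, with probability $1-o(1)$, the output has error at least $1/2-k^{-c/\ln\ln k}$.
\end{thm}

\begin{rem}
The algorithm of~\cite{KOS08} estimates low-degree Hermite coefficients, so it is an SQ algorithm.
Hence for $d=k$ and any fixed error in $(0,1/2)$, the SQ complexity lies between $k^{\Omega(\log k/(\log\log k)^3)}$ and $k^{O(\log k)}$.
For much larger $d$, the base of the lower bound cannot be raised from $k$ to $d$, because of~\cite{Vem10b}.
\end{rem}

\begin{rem}
In the dimension $d=nr$ of the construction, the proof bounds the advantage over random guessing by $O(\log d/\sqrt d)$.
This is nearly sharp, since every convex set can be learned with advantage $\Omega(1/\sqrt d)$ in polynomial time~\cite{DS21}.
\end{rem}

\subsection{Truncated Gaussians}

Now the learner sees only positive examples, drawn from $N(0,I_d)$ conditioned on $K$.
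Call this distribution $\gamma_K$.
For constant mass and accuracy, an intersection of $k$ halfspaces can be recovered in time $d^{O(\log k)}$~\cite{KTZ19}.
Polynomial time is possible for a halfspace or an axis-aligned box~\cite{LMZ24}.
The SQ lower bound of~\cite{DKPZ24} uses non-convex truncation sets.
We show that convex truncation already makes the distribution hard to learn, even when the Gaussian is known.

\begin{thm}[Hardness of polyhedral truncation]\label{thm:trunc}
Consider an SQ algorithm for $\gamma_K$, with $k$, $d$, the number of queries and the tolerance as in Theorem~\ref{thm:pac}.
There are an intersection $K$ of at most $k$ halfspaces with $\gamma(K)=1/2+o(1)$, and a valid oracle, for which the following holds.
With probability $1-o(1)$, the distribution returned by the algorithm is at total variation distance at least $1/2-o(1)$ from $\gamma_K$.
\end{thm}

The distance $1/2+o(1)$ is achieved by ignoring the data and returning $\gamma$.

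\section{Conclusions}

We showed that Gaussian inputs and noiseless labels do not make intersections of halfspaces easy for statistical queries.
The complexity is $k^{\tilde\Theta(\log k)}$, where the tilde hides powers of $\log\log k$.
Convexity makes a polyhedron visible in its lowest moments, but a spherical design makes those moments uninformative, and overlapping facets cancel the next ones.
Our bounds concern SQ algorithms only.
It remains open to prove hardness for all algorithms under a standard cryptographic assumption, and to find the right power of $\log\log k$.

{\small
\begin{thebibliography}{99}
\bibitem{AGR13} J.~Anderson, N.~Goyal, and L.~Rademacher. Efficient learning of simplices. In \emph{COLT}, 2013.
\bibitem{BK97} A.~Blum and R.~Kannan. Learning an intersection of a constant number of halfspaces over a uniform distribution. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{BRV13} A.~Bondarenko, D.~Radchenko, and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 2013.
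\bibitem{BR77} B.~Brown and S.~Resnick. Extreme values of independent stochastic processes. \emph{J. Appl. Probab.}, 1977.
\bibitem{CCKS97} A.~Calderbank, P.~Cameron, W.~Kantor, and J.~Seidel. $\mathbb{Z}_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.}, 1997.
\bibitem{CS73} P.~Cameron and J.~Seidel. Quadratic forms over $GF(2)$. \emph{Indag. Math.}, 1973.
\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem{DS21} A.~De and R.~Servedio. Weak learning convex sets under normal distributions. In \emph{COLT}, 2021.
\bibitem{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
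\bibitem{DKPZ21} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.
\bibitem{DKPZ24} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. Statistical query lower bounds for learning truncated Gaussians. In \emph{COLT}, 2024.
\bibitem{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem{HSSV22} D.~Hsu, C.~Sanford, R.~Servedio, and E.~Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. In \emph{COLT}, 2022.
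\bibitem{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{KOS08} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.
\bibitem{KS07} A.~Klivans and A.~Sherstov. Unconditional lower bounds for learning intersections of halfspaces. \emph{Machine Learning}, 2007.
\bibitem{KS09} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.
\bibitem{KTZ19} V.~Kontonis, C.~Tzamos, and M.~Zampetakis. Efficient truncated statistics with unknown truncation. In \emph{FOCS}, 2019.
\bibitem{LMZ24} J.~Lee, A.~Mehrotra, and M.~Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In \emph{FOCS}, 2024.
\bibitem{Naz03} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, 2003.
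\bibitem{Nel73} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 1973.
\bibitem{Rue87} D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 1987.
\bibitem{Taq77} M.~Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete}, 1977.
\bibitem{Tie24} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. In \emph{COLT}, 2024.
\bibitem{Vem10a} S.~Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. \emph{J. ACM}, 2010.
\bibitem{Vem10b} S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. In \emph{FOCS}, 2010.
\bibitem{Zhe26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\end{thebibliography}}

\newpage
\section*{Appendix}
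\appendix

\section{Properties of the design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $u$ be uniform on the unit sphere of $\R^n$.
The $u_i$ form a union of orthonormal bases, so $\frac1B\sum_iu_i^{\otimes2}=\E u^{\otimes2}$.
Let $A=\frac1B\sum_iu_i^{\otimes4}$ and $A_0=\E u^{\otimes4}$. Then
\[
\langle A,A_0\rangle=\langle A_0,A_0\rangle=\frac{3}{n(n+2)},\qquad
\langle A,A\rangle=\frac1B\Big(1+\frac{n^2}{2}\cdot\frac1{n^2}\Big)=\frac3{n(n+2)}.
\]
Hence $A=A_0$.
For fixed $X$ and $U$, the polynomial $u\mapsto P(v(X^TUu))$ has only terms of degree $0$, $2$ and $4$.
So its average over the $u_i$ equals its average over the sphere, which does not depend on $U$.
Since $P>0$ on $\R$, we have $0<F\le1$.

Each block is a standard Gaussian vector.
The function $y\mapsto P(v(y))$ is even, so its Hermite expansion has no linear part.
Its variance is $V=O(\E v^2+\E v^4)=O(a^4/r)$.
Thus its values on blocks $i\ne j$ have covariance at most $(u_i\cdot u_j)^2V\le V/n$.
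It follows that $-\ln F$ has mean $\ln2$ and variance at most $(\alpha B)^2(1/B+1/n)V=O(\ell^2/(nr))$.
The last claim follows because $z\mapsto e^{-z}$ is $1$-Lipschitz on $[0,\infty)$.
\end{proof}

\section{Coverage of bundles and of single halfspaces}

For $0<\vartheta<1$ and $0\le p\le2J$, we have
\begin{equation}\label{eq:Gbound}
\E\max\{1,p/\xi\}^{\vartheta}\le(2J)^\vartheta\Big(1+\int_0^1(z^{-\vartheta}-1)\,dz\Big)=\frac{(2J)^\vartheta}{1-\vartheta}.
\end{equation}
This is at most $1.1$ for $\vartheta\in\{\theta,2\theta\}$.

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
Fix $y\in\Omega$. Then $\|y\|^2\le1.01r$, and $p=e^{v/\theta}$ lies in $[1/2,2]$.
For $g\sim N(0,I_r/r)$,
\[
e^{-a^2/2}\,\E e^{ag\cdot y}=e^v,\qquad e^{-b^2/2}\,\E e^{bg\cdot y}=p .
\]
Let $L(y)=g_0\cdot y+\sqrt\theta M(y)$.
Integrating over $t_0$ shows that the coverage is $e^{-a^2/2}\,\E e^{a\min\{3a,L(y)\}}$.

\emph{Without the cutoffs.}
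Extend the Poisson process to all $t\in\R$, and let $M_\infty\ge M$ and $L_\infty\ge L$ be the resulting values at $y$.
For $z\ge0$, the number of $j$ with $g_j\cdot y-t_j>z$ is Poisson with mean $\lambda e^{-b^2/2}\,\E e^{b(g\cdot y-z)}=\lambda pe^{-bz}$.
So $\Pr(M_\infty\le z)=\exp(-\lambda pe^{-bz})$.
In other words, $e^{bM_\infty}$ has the law of $\max\{1,\lambda p/\xi\}$.
Since $a\sqrt\theta=\theta b$, we get
\[
e^{-a^2/2}\,\E e^{aL_\infty}=e^vG(\lambda p).
\]
Also, $\E e^{2\theta bM_\infty}\le1.1$ by Eq.~\eqref{eq:Gbound}.

\emph{Effect of the cutoffs.} Pointwise,
\[
0\le e^{aL_\infty}-e^{a\min\{3a,L\}}\le e^{aL_\infty}\one\{M\ne M_\infty\}+e^{2aL_\infty-3a^2}.
\]
If $M\ne M_\infty$, then $3b<t_j<g_j\cdot y$ for some $j$.
The expected number of such $j$ is at most $Je^{-b^2/2}\,\E e^{2bg\cdot y-3b^2}\le Je^{-b^2}$.
By independence and Cauchy--Schwarz, the first term changes the coverage by $O(\sqrt Je^{-b^2/2})$.
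The second changes it by at most $1.1\,e^{-3.5a^2+2.02a^2}$.
Both are $O(n^{-10})$.

\emph{Admissibility.}
The total weight of $t_0$ is $e^{2.5a^2}$, and the mean of $|C|$ is $1+\lambda e^{2.5b^2}$.
Their product is at most $e^{3b^2}$, because $a^2=\theta b^2$.
For $y,y'\in\Omega$, we bound the minimum of $L(y)$ and $L(y')$ by their average:
\[
\Pi_\lambda\{C:y,y'\in C\}\le e^{-a^2/2}\,\E e^{a(L(y)+L(y'))/2}
\le1.1\exp\Big(\frac{a^2\|y+y'\|^2}{8r}-\frac{a^2}{2}\Big).
\]
If $y\cdot y'\le r/4$, then $\|y+y'\|^2\le3r$, and this is $O(e^{-a^2/8})=O(n^{-10})$.
The other pairs in $\Omega\times\Omega$ have Gaussian measure at most $e^{-r/40}$.
For them, the left side is at most the coverage at $y$, which is $O(1)$.
Integrating over $y$ and $y'$ gives $\int\gamma(C\cap\Omega)^2d\Pi_\lambda=O(n^{-10})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
Let $a'=\sqrt2a$ and $g\sim N(0,I_r/r)$.
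For a multi-index $\nu$, let $\mathrm{He}_\nu$ be the monic Hermite polynomial.
Its generating function gives
\[
e^{-a^2}\,\E\big[\mathrm{He}_\nu(\sqrt r g)\,e^{a'g\cdot y}\big]=e^{2v}\,(a'y/\sqrt r)^\nu .
\]
Write $\varphi_m(y)=\sum_\nu c_\nu y^\nu$, and put $\tilde\chi_m(g)=\sum_\nu c_\nu(\sqrt r/a')^{|\nu|}\,\mathrm{He}_\nu(\sqrt rg)$.
Then $e^{-a^2}\E[\tilde\chi_m(g)e^{a'g\cdot y}]=e^{2v}\varphi_m(y)$.
The absolute values of the coefficients of $\mathrm{He}_\nu$ sum to at most $|\nu|!\le r^D$.
Hence $|\tilde\chi_m(g)|\le r^{O(D)}(1+\|g\|)^D$.
So we can choose $\eta\in[r^{-O(D)},1]$ such that $\chi_m=\eta\tilde\chi_m\one\{\|g\|\le2\}$ is bounded by $1$ for every $m$.

Define $\Pi_{m,\pm}$ on the halfspaces $\{g\cdot y>t\}$ as follows.
The vector $g$ has density $1\pm\chi_m$ with respect to $N(0,I_r/r)$.
The threshold $t\le3a'$ has weight $e^{-a^2}a'e^{a't}dt$.
The coverage is
\[
e^{-a^2}\,\E\big[(1\pm\chi_m(g))\,e^{a'\min\{3a',g\cdot y\}}\big]\le2e^{2v}.
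\]
This measure is at most twice the measure of Lemma~\ref{lem:bundle} with $\lambda=0$ and with $a'$ in place of $a$.
So the preceding proof shows that it is admissible, and that removing the cutoff $3a'$ costs $O(n^{-10})$.
Finally, $\Pr(\|g\|>2)\le e^{-r/2}$.
By H\"older's inequality, replacing $\chi_m$ with $\eta\tilde\chi_m$ costs at most $r^{O(D)}n^{O(1)}e^{-r/4}=O(n^{-10})$.
\end{proof}

\section{A positive mixture with quadratic coverage}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Throughout, $|v|\le\theta/2$ and $p=e^{v/\theta}\in[1/2,2]$.
We first find a nonnegative measure $w$ such that
\begin{equation}\label{eq:laplace}
\int e^{-\lambda p}\,w(d\lambda)=(1+6v^2)e^{-v}+O(e^{-J/2}).
\end{equation}

\emph{A signed solution.}
For $\vartheta>0$ we have $\int_0^\infty e^{-\lambda p}\lambda^{\vartheta-1}d\lambda/\Gamma(\vartheta)=p^{-\vartheta}$.
Apply the operator $1+6\theta^2\partial_\vartheta^2$ to both sides, and set $\vartheta=\theta$. This gives
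\[
\int_0^\infty e^{-\lambda p}\,\omega(\lambda)\,d\lambda=(1+6v^2)e^{-v},\qquad
\omega(\lambda)=\theta\lambda^{\theta-1}q(\theta\ln\lambda),
\]
where, with $f=1/\Gamma$,
\[
q(z)=\Big(\frac{f(\theta)}{\theta}+6\theta f''(\theta)\Big)+12f'(\theta)\,z+6\,\frac{f(\theta)}{\theta}\,z^2 .
\]
The function $f$ is entire, with $f(0)=0$ and $f'(0)=1$.
So the coefficients of $q$ are within $O(\theta)$ of those of $1+12z+6z^2$.
In the variable $z=\theta\ln\lambda$, we have $\omega(\lambda)d\lambda=e^zq(z)dz$.
Also, $e^z(1+12z+6z^2)$ is the derivative of $e^z(1+6z^2)$.

Let $\lambda_0=J^{-10}$.
The interval $[\lambda_0,J]$ corresponds to $z\in[-0.01,0.001]$.
For large $J$, we therefore have the following.
\begin{itemize}
\item[(a)] On this interval $q\ge0.8$. So $\omega>0$ on $[\lambda_0,J]$, and $\omega\ge0.8\theta$ on $[\lambda_0,1]$.
\item[(b)] The number $m_0=\int_0^{\lambda_0}\omega$ lies in $[0.9,1]$. Also, $\int_0^{\lambda_0}|\omega|\le26$ and $\int_0^J\omega\le1.1$.
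\item[(c)] For $\lambda\ge J$ we have $|\omega(\lambda)|\le20\theta\lambda^{2\theta-1}\le1$. So $\int_J^\infty e^{-\lambda p}|\omega|\le2e^{-J/2}$.
\end{itemize}

\emph{Removing the negative part.}
Let $R$ be a polynomial of degree at most $J$, and let $\|R\|$ be its maximum absolute value on $[0,1]$.
Markov's inequality for polynomials gives $\|R'\|\le2J^2\|R\|$.
So $|R|\ge\|R\|/2$ on some subinterval of length $1/(4J^2)$, and hence $\int_{\lambda_0}^1|R|\ge\|R\|/(10J^2)$.
By (b),
\[
\Big|\int_0^{\lambda_0}\big(R(\lambda)-R(0)\big)\,\omega(\lambda)\,d\lambda\Big|
\le26\lambda_0\cdot2J^2\|R\|\le520J^{-6}\int_{\lambda_0}^1|R|.
\]
By the Hahn--Banach theorem, there is a function $\varrho$ on $[\lambda_0,1]$ with $|\varrho|\le520J^{-6}$ such that
\[
\int_0^{\lambda_0}R\,\omega=m_0R(0)+\int_{\lambda_0}^1R\,\varrho\qquad\text{for all such }R.
\]
Define
\[
w=m_0\delta_0+\big(\omega\one_{[\lambda_0,J]}+\varrho\one_{[\lambda_0,1]}\big)\,d\lambda .
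\]
By (a), this measure is nonnegative.
Taking $R=1$ shows that its mass is $\int_0^J\omega\le1.1$.
The signed measure $w-\omega\one_{[0,J]}d\lambda$ is supported on $[0,1]$, has total variation at most $28$, and annihilates polynomials of degree at most $J$.
On $[0,1]$, the function $e^{-\lambda p}$ is within $2^{J+1}/(J+1)!$ of such a polynomial.
Together with (c), this proves Eq.~\eqref{eq:laplace}.

\emph{A differential equation.}
From $G(x)=e^{-x}+x^\theta\int_0^xz^{-\theta}e^{-z}dz$, we get $xG'(x)=\theta(G(x)-e^{-x})$.
Let $\Psi(v)=\int e^vG(\lambda e^{v/\theta})\,w(d\lambda)$. By Eq.~\eqref{eq:laplace},
\[
\Psi'(v)=2\Psi(v)-e^v\int e^{-\lambda p}\,w(d\lambda)=2\Psi(v)-(1+6v^2)+O(e^{-J/2}).
\]
The quadratic $P$ satisfies $P'=2P-(1+6v^2)$ exactly.
So $e^{-2v}(P-\Psi)$ has derivative $O(e^{-J/2})$.
Hence $P-\Psi=c_*e^{2v}+O(e^{-J/2})$, where $c_*=2-\Psi(0)$.
By Eq.~\eqref{eq:Gbound}, $0\le\Psi(0)\le1.1^2$, so $c_*\in[1/2,2]$.
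\end{proof}

\section{Exact moment matching}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
On $\Omega$ we have $0<P(v)\le2.1$ and $\|\varphi(y)\|\le r^{O(D)}$.
None of the constants hidden in $r^{O(D)}$, here or in Lemma~\ref{lem:tune}, depends on $c_0$.

\emph{A continuous family of polyhedra.}
Sample a Poisson process of bundles with intensity $\alpha\Pi_w$.
Independently, for each of the $2N$ groups $(m,\pm)$, sample a Poisson process of halfspaces with arrival times in $[0,2]$.
Its intensity is $\frac{\alpha c_*}{2N}\Pi_{m,\pm}$ per unit time.
All these processes are finite almost surely.

Let $\zeta$ lie in the closed unit ball of $\R^N$.
Keep all the bundles, and keep the halfspaces of group $(m,\pm)$ that have arrived by time $1\pm\zeta_m$.
Let $Z_\zeta(y)$ be the number of kept sets that contain $y$, where a bundle counts as one set.

To get continuity in $\zeta$, we let the next halfspace of each group slide in from infinity.
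Suppose a group has arrival times $\sigma_1<\sigma_2<\cdots$, and put $\sigma_0=0$.
At a time $\sigma\in(\sigma_{i-1},\sigma_i)$, we include its $i$-th halfspace with the threshold raised by $(\sigma_i-\sigma)/(\sigma-\sigma_{i-1})$.
Let $Q_\zeta$ be the complement of the union of the kept sets and these sliding halfspaces, of which there are at most $2N$.
Then $\zeta\mapsto\one_{Q_\zeta}$ is continuous in $L^1(\gamma)$.
Let $h_\zeta$ be the function of Problem~\ref{prob:exact} for $Q_\zeta$.
We want a zero of the continuous map
\[
\Phi(\zeta)=\int h_\zeta\,\varphi\,d\gamma\in\R^N .
\]

\emph{The mean.}
By Lemmas~\ref{lem:bundle}, \ref{lem:mix} and~\ref{lem:tune}, on $\Omega$ we have
\begin{align}
\E Z_\zeta
&=\alpha\Psi(v)+\frac{\alpha c_*e^{2v}}{2N}\sum_{m,\pm}(1\pm\zeta_m)(1\pm\eta\varphi_m)+O(n^{-10})\nonumber\\
&=\alpha P(v)+\frac{\alpha c_*\eta}{N}\,e^{2v}\,\zeta\cdot\varphi+O(n^{-10}).\label{eq:mean}
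\end{align}

\emph{The errors.}
Let $\bar Z(y)\ge Z_\zeta(y)$ count all the sampled sets that contain $y$, whatever their arrival times.
Consider four nonnegative random variables, none of which depends on $\zeta$.
\begin{itemize}
\item Let $E_1=\sup_\zeta\|\int_\Omega(Z_\zeta-\E Z_\zeta)\varphi\,d\gamma\|$.
The contribution of one group is a compensated compound Poisson martingale in the time variable.
At time $2$, its second moment is
\[
\frac{\alpha c_*}{N}\int\Big\|\int_{C\cap\Omega}\varphi\,d\gamma\Big\|^2d\Pi_{m,\pm}\le r^{O(D)}n^{-10},
\]
by admissibility.
The contribution of the bundles obeys the same bound.
By Doob's inequality and a sum over the $2N+1$ processes, $\E E_1\le r^{O(D)}n^{-5}$.
\item Let $E_2$ be the largest value of $\gamma(C\cap\Omega)$ among the sampled sets.
Bounding $E_2^2$ by the sum of the squares gives $\E E_2=O(n^{-5})$.
\item Let $E_3=\int_\Omega(\bar Z(\bar Z-1)+\alpha\bar Z)\,d\gamma$.
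On $\Omega$, the variable $\bar Z(y)$ is Poisson with mean $O(\alpha)$.
So $\E E_3=O(\alpha^2)=O(n^{-4})$.
\item Let $E_4$ be the total number of sampled halfspaces. Then $\E E_4=O(\alpha e^{3b^2})$.
\end{itemize}
By Markov's inequality, there is an outcome in which each $E_i$ is at most five times its mean.
Fix such an outcome.
Every $Q_\zeta$ is then an intersection of at most $e^{3b^2}$ halfspaces.

\emph{The fixed point.}
On $\Omega$,
\[
\one\{Z_\zeta=0\}\,e^{\alpha P(v)}-1=\alpha P(v)-Z_\zeta+O\big(\alpha^2+\alpha\bar Z+\bar Z(\bar Z-1)\big).
\]
Also, $\one_{Q_\zeta}$ and $\one\{Z_\zeta=0\}$ differ on a subset of $\Omega$ of measure at most $2NE_2$.
Combining these facts with Eq.~\eqref{eq:mean}, we get, for every $\zeta$,
\[
\Big\|\Phi(\zeta)+\frac{\alpha c_*\eta}{N}A\zeta\Big\|\le r^{O(D)}n^{-4},\qquad
\text{where }A=\int_\Omega e^{2v}\varphi\varphi^T\,d\gamma .
\]
Let $\|\zeta\|=1$.
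Then $\|\zeta\cdot\varphi\|_2=1$, and hypercontractivity gives $\|\zeta\cdot\varphi\|_4^2\le3^D$.
By Eq.~\eqref{eq:shell}, $\zeta^TA\zeta\ge e^{-\theta}(1-3^De^{-\ell^3/2})\ge1/2$.
Hence, for an absolute constant $C_1$,
\[
\zeta\cdot\Phi(\zeta)\le-r^{-C_1D}n^{-2}+r^{C_1D}n^{-4}.
\]
We have $r^D\le n^{7c_0}$. We now fix $c_0=1/(14C_1)$, which makes the right side negative.
If $\Phi$ had no zero in the ball, then $\Phi/\|\Phi\|$ would have a fixed point $\zeta$ by Brouwer's theorem.
This would be a unit vector with $\zeta\cdot\Phi(\zeta)>0$, a contradiction.
So $\Phi(\zeta)=0$ for some $\zeta$, and we take $Q=Q_\zeta$.

Finally, $-1\le h\le e^{2.1\alpha}-1\le3\alpha$.
Since $h$ has mean zero, $\|h\|_1=2\,\E\max\{h,0\}\le6\alpha$.
\end{proof}

\section{Hiding the rotation}

We need a bound for products of functions of weakly correlated Gaussians.
Bounds of this type go back to Taqqu~\cite{Taq77}.
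Let $T_zf(y)=\E f(zy+\sqrt{1-z^2}\,y')$, where $y'\sim\gamma$ and $0\le z\le1$.
This operator multiplies the Hermite part of degree $j$ by $z^j$.
Nelson's hypercontractive inequality~\cite{Nel73} states that $\|T_zf\|_q\le\|f\|_{1+z^2(q-1)}$ for $q\ge1$.

\begin{lem}\label{lem:decouple}
Let $q\ge2$, and let $s_1,\dots,s_q\in\R^n$ be unit vectors with $|s_i\cdot s_j|\le\rho$ for $i\ne j$.
Suppose $0<q^2\rho\le1$.
For bounded $f:\R^r\to\R$, put $I_f=|\E\prod_if(X^Ts_i)|$. Then:
\begin{itemize}
\item[(a)] $I_f\le\|f\|_{1+q^2\rho}^q$.
\item[(b)] If $f$ is orthogonal to all polynomials of degree at most $D$, then $I_f\le\big((q^2\rho)^{D/2}\|f\|_2\big)^q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\kappa=q\rho$.
The Gram matrix of the $s_i$ is $I+\Delta$, where $\Delta$ has zero diagonal and operator norm at most $\kappa$.
Write it as $(1-\kappa)I+\kappa(I+\Delta/\kappa)$, and note that $I+\Delta/\kappa$ is a correlation matrix.
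So $(X^Ts_i)_i$ has the law of $(\sqrt\kappa W_i+\sqrt{1-\kappa}\,W_i')_i$.
Here each $W_i$ is standard Gaussian, and the $W_i'$ are standard Gaussians, independent of each other and of all the $W_j$.
Conditioning on the $W_i$ and using H\"older's inequality gives $I_f\le\|T_{\sqrt\kappa}f\|_q^q$.
Nelson's inequality now gives (a).
For (b), it gives
\[
\|T_{\sqrt\kappa}f\|_q=\|T_{1/\sqrt q}\,T_{\sqrt{q\kappa}}f\|_q\le\|T_{\sqrt{q\kappa}}f\|_2\le(q\kappa)^{D/2}\|f\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
We will use Lemma~\ref{lem:decouple} with $\rho=n^{-1/4}$ and $q\le2J$, so that $q^2\rho\le n^{-1/5}$.
Let $h_i=h(X^TUu_i)$, and for $S\subseteq[B]$ let $h_S=\prod_{i\in S}h_i$. Define
\[
H_U=\sum_{1\le|S|\le J}h_S .
\]
Note that $|H_U|\le2B^J$.

\emph{Replacing the polyhedron by $H_U$.}
If every block lies in $\Omega$, then $\one_{K_U}=F\prod_i(1+h_i)$.
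Both sides always lie in $[0,5]$, since $(1+3\alpha)^B\le e^{3/2}$.
By Eq.~\eqref{eq:shell}, they differ by at most $5Be^{-\ell^3}$ in $L^1$.
Next, apply Taylor's theorem to $z\mapsto\prod_i(1+zh_i)$ on $[0,1]$.
Every factor lies in $[0,1+3\alpha]$, so
\[
\Big|\prod_i(1+h_i)-1-H_U\Big|\le5\sum_{|S|=J+1}|h_S|.
\]
Since $|h|\le1$, we have $\|h\|_{1+n^{-1/5}}\le(6\alpha)^{1/(1+n^{-1/5})}\le7\alpha$.
By Lemma~\ref{lem:decouple}(a) applied to $|h|$, the right side has mean at most $5(7\alpha B)^{J+1}/(J+1)!\le e^{-J}$.
Therefore, for every $U$,
\begin{equation}\label{eq:L1}
\|\one_{K_U}-F-FH_U\|_1\le5Be^{-\ell^3}+e^{-J}\le n^{-D/12}.
\end{equation}

\emph{Two rotations are nearly uncorrelated.}
Call a pair $(U,U')$ good if $|Uu_i\cdot U'u_j|\le n^{-1/4}$ for all $i,j$.
By concentration on the sphere, two independent uniform rotations fail to be good with probability at most $2B^2e^{-\sqrt n/2}$.
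For a good pair, expand $H_UH_{U'}$.
There are at most $(2B)^q$ terms with exactly $q$ factors, and Lemma~\ref{lem:decouple}(b) applies to each of them.
Since $\|h\|_2\le1$ and $D\to\infty$,
\[
|\E_X H_UH_{U'}|\le\sum_{q=2}^{2J}\big(2Bn^{-D/10}\big)^q\le n^{-D/6}.
\]

\emph{Few rotations correlate with one query.}
We use the standard averaging argument~\cite{FGRVX17}.
Let $\mathcal A$ be the set of $U$ with $\E_X[\psi FH_U]>2n^{-D/12}$, and suppose it has probability $\pi>0$.
Let $\bar H$ be the average of $H_U$ over $\mathcal A$.
As $|\psi F|\le1$, Cauchy--Schwarz gives
\[
4n^{-D/6}\le\|\bar H\|_2^2\le n^{-D/6}+\frac{2B^2e^{-\sqrt n/2}}{\pi^2}\cdot4B^{2J}.
\]
So $\pi^2\le\exp(-\sqrt n/2+O(\ell^3))$, and hence $\pi\le\frac12e^{-\sqrt n/5}$.
The same holds for $-\psi$.
Together with Eq.~\eqref{eq:L1}, this proves the theorem.
\end{proof}

\section{Lower bounds for learning}

Given a large $k$, let $n$ be the largest power of $4$ for which $e^{4b^2}\le k$.
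Each $K_U$ is then an intersection of at most $k$ halfspaces.
By Eq.~\eqref{eq:param}, $4b^2=320000\,\ell\ln J$. It follows that
\begin{equation}\label{eq:translate}
n=k^{\Theta(1/\ln\ln k)},\qquad nr\le k^{1/\ln\ln k},\qquad
\ln\frac1{\tau_0}=\Theta\Big(\frac{\ell^2}{\ln\ell}\Big)=\Theta\Big(\frac{\ln^2k}{(\ln\ln k)^3}\Big).
\end{equation}
So if $c$ is small, the algorithm makes at most $e^{\sqrt n/10}$ queries, each with tolerance at least $5\tau_0$.
If $d>nr$, we add coordinates on which $K_U$ and $F$ do not depend.
Theorem~\ref{thm:hide} still holds, because we can average $\psi$ over these coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
In the \emph{reference model}, $x$ is standard Gaussian and its label is $1$ with probability $F(x)$.
For a query $\phi$, let $\psi=(\phi(\cdot,1)-\phi(\cdot,0))/2$.
The expectations of $\phi$ under $K_U$ and under the reference model differ by $2\,\E[\psi(\one_{K_U}-F)]$.
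Our oracle returns the reference value whenever the tolerance allows it, and the true value otherwise.

Fix the coins of the algorithm, and run it on the reference values.
This determines a list of queries and an output $f$, none of which depends on $U$.
Add the query $\one\{f(x)\ne\text{label}\}$ to the list.
By Theorem~\ref{thm:hide}, for all but a fraction $2e^{-\sqrt n/10}$ of the rotations, every query on the list has its true value within $2\tau_0$ of its reference value.
For such a rotation, the actual run coincides with the reference run, and the error of $f$ is at least
\[
\E\min\{F,1-F\}-2\tau_0=\frac12-\E\Big|F-\frac12\Big|-2\tau_0\ge\frac12-O\Big(\frac{\ell}{\sqrt{nr}}\Big).
\]
The last step uses Lemma~\ref{lem:design}.
By Eq.~\eqref{eq:translate}, this is at least $1/2-k^{-c/\ln\ln k}$ for small $c$.
Averaging over the coins and over $U$ gives a single $U$ for which this happens with probability at least $1-2e^{-\sqrt n/10}$.
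\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
The mass $\gamma(K_U)$ does not depend on $U$.
So Theorem~\ref{thm:hide} with $\psi=1$ gives $|\gamma(K_U)-\E F|\le\tau_0$, and $\gamma(K_U)=1/2+o(1)$.
Take the reference distribution to have density $F/\E F$ with respect to $\gamma$.
If $|\E[\psi(\one_{K_U}-F)]|\le\tau_0$, then the expectations of $\psi$ under this distribution and under $\gamma_{K_U}$ differ by at most $2\tau_0/\gamma(K_U)\le5\tau_0$.

As before, fix the coins and run the algorithm on the reference values.
Let $f$ be the density, with respect to $\gamma$, of the absolutely continuous part of its output.
Add $\min\{f,3\}/3$ to the list of queries.
For all but a fraction $2e^{-\sqrt n/10}$ of the rotations, the conclusion of Theorem~\ref{thm:hide} holds for the whole list, and the actual run has the same output.
One minus the total variation distance from $\gamma_{K_U}$ is then
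\[
\E\min\Big\{f,\frac{\one_{K_U}}{\gamma(K_U)}\Big\}
\le\E\big[\one_{K_U}\min\{f,3\}\big]
\le\E\big[F\min\{f,3\}\big]+3\tau_0
\le\frac12+3\,\E\Big|F-\frac12\Big|+3\tau_0 .
\]
This is $1/2+o(1)$.
Averaging over the coins and over $U$ completes the proof.
\end{proof}

\end{document}
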